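# Tight bounds on extra queries for robust cardinality-constrained selection with information discovery

Claude

*Autonomous unpublished manuscript*

**Keywords :** *robust optimization, decision-dependent information discovery, selection problem, resource augmentation, hardness of approximation.*

## 1 Introduction

In robust optimization with Decision-Dependent Information Discovery (DDID), the decision maker may observe a few uncertain parameters before committing to a solution [16]. Exact algorithms are available [14, 15], and the first complexity results have centered on the selection problem. With uncertain costs, Chen, German, Omer and Poss [4] prove NP-completeness by a reduction from equal-cardinality partition. With an uncertain cardinality constraint, a discrete budgeted set and a bound on the number of queries, Chen, Goerigk and Poss [5] give a linear-time algorithm.

Chen and Poss [6] study the same constraint under the continuous budgeted set. They announce that the selection problem then becomes NP-hard, by a reduction from partition, and they solve it in $n^{O(q)}$ time for $q$ queries. We ask how far these two results can be pushed. Does hardness survive when the costs are small integers? Does it survive when the algorithm may make more queries than the optimum it competes with?

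We use the model of [6]. There are $n$ items with costs $c\in\mathbb Z^n_{\ge0}$. A *solution* is a set $y\subseteq[n]$ of $p$ items, and $\mathcal Y$ is the set of solutions. We write $w(S)=\sum_{i\in S}w_i$ and $\bar Q=[n]\setminus Q$. Given an integer $b$ and a rational budget $\Gamma$, let

$$\Xi=\{\xi\in[0,1]^n \mid \xi([n])\le\Gamma\},\qquad \Xi(Q,\mu)=\{\xi\in\Xi\mid \xi_i=\mu_i,\ \forall i\in Q\}.$$

The value of a query set $Q\subseteq[n]$ is

$$\Phi(Q)=\max_{\mu\in\Xi}\varphi(Q,\mu),\qquad \varphi(Q,\mu)=\min_{y\in\mathcal Y}\{c(y)\mid \xi(y)\le b,\ \forall\xi\in\Xi(Q,\mu)\},$$

where $\min\emptyset=+\infty$. Adding items to $Q$ never increases $\Phi(Q)$. For $q\in[n]$, the problem is

$$\mathrm{OPT}(q)=\min\{\Phi(Q)\mid Q\subseteq[n],\ |Q|=q\}.\tag{DDID-Selection}$$

We assume throughout that $0\le b<\min\{p,\Gamma\}$, since $\Phi$ is constant otherwise.

**Definition 1** *MinQuery-Selection is the following problem: given $c,p,b,\Gamma$ and a target cost $T$, find a smallest set $Q$ with $\Phi(Q)\le T$, or report that none exists.*

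### 1.1 Our contributions

We determine how many extra queries are needed to make DDID-Selection easy. With $2q-1$ queries, the value $\mathrm{OPT}(q)$ can be matched in linear time. With $2q-2$ queries and costs encoded in binary, matching it is NP-hard.

Our main result is that the factor 2 remains necessary when the costs are polynomially bounded, although $\Phi(Q)$ can then be evaluated in polynomial time. Reductions from partition cannot reach this regime. We instead encode hypergraph vertex cover in the list of costs. The same construction gives the exact factor on instances with $\Gamma\ge mb$, for every integer $m\ge2$.

**Theorem 1** *Using $O(n)$ arithmetic operations, one can find a set $Q$ such that*

$$\Phi(Q)\le \mathrm{OPT}(q)\quad\text{and}\quad |Q|\le\min\Big\{2q-1,\ \frac{\Gamma}{\Gamma-b}\,q\Big\}.$$

**Theorem 2** *Let the costs be encoded in binary. Unless P = NP, no polynomial-time algorithm always finds a set $Q$ with $\Phi(Q)\le\mathrm{OPT}(q)$ and $|Q|\le 2q-2$. This holds even if $p=q\ge2$, $n=2q$, $b=1$ and $\Gamma=2$.*

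**Theorem 3** *Fix an integer $m\ge2$ and $\varepsilon\in(0,1)$. On instances with integer $\Gamma\ge mb$ and costs in $O(n^{3m+15})$, it is NP-hard to distinguish between the following cases:*

*(i) $\mathrm{OPT}(q)=\Phi([n])$;*

*(ii) $\Phi(Q)>\Phi([n])$ for every $Q$ with $|Q|\le\big(\frac m{m-1}-\varepsilon\big)q$.*

In particular, DDID-Selection is strongly NP-hard, and it remains so if the algorithm is granted $(2-\varepsilon)q$ queries. Section 4.3 draws two further consequences. First, for costs encoded in unary, the best polynomial-time approximation factor for MinQuery-Selection is exactly 2, unless P = NP. Second, the running time $n^{O(q)}$ of [6] improves, for selection, to $2^{O(q)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), $2^{o(q)}$ times a polynomial is impossible.

## 2 Reformulation of $\Phi(Q)$

Define the *load* of a solution as $\ell(y,Q,\mu)=\max_{\xi\in\Xi(Q,\mu)}\xi(y)$, and call $y$ *feasible for* $(Q,\mu)$ if its load is at most $b$. As in [6, Lemma 1], the worst case spends the remaining budget on $y\setminus Q$, so

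$$\ell(y,Q,\mu)=\mu(y\cap Q)+\min\{|y\setminus Q|,\ \Gamma-\mu(Q)\}\ \ge\ \mu(y).\tag{1}$$

Number the items so that $c_1\le\dots\le c_n$. Call $y$ *greedy for* $Q$ if $y\setminus Q$ consists of the first $|y\setminus Q|$ items of $\bar Q$. Since $|y|=p$, the load depends on $y$ only through $y\cap Q$, which gives the following.

**Observation 1** *For every solution there is a greedy solution with no larger cost and the same load for all $\mu$. There are at most $2^{|Q|}$ greedy solutions.*

**Lemma 1** *Given $Q$ and an integer $T$, one can decide whether $\Phi(Q)\le T$ in time polynomial in the input size and $\max_i c_i$. One can also decide it in time $2^{O(|Q|)}$ times a polynomial in the input size.*

**Proof :** By (1), $\Phi(Q)>T$ if and only if the following linear program has a positive optimum: maximize $\eta$ subject to $\mu\in\Xi$, $-b\le\eta\le1$ and

$$\mu(y\cap Q)+|y\setminus Q|\ge b+\eta,\qquad \Gamma-\mu(Q\setminus y)\ge b+\eta,\qquad\forall y\in\mathcal Y: c(y)\le T.$$

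Separating either family of constraints amounts to minimizing a linear function over the solutions of cost at most $T$. Dynamic programming over cardinalities and costs does this in pseudo-polynomial time. The first claim follows from the equivalence of separation and optimization [11]. For the second claim, keep only the constraints of greedy solutions and solve the program explicitly. □

Both lower bounds use a class of instances on which the best query sets have a combinatorial description.

**Definition 2** *An instance is* balanced *if $0<b<p<n$ and $\Gamma=nb/p$. For such an instance, let $T=\frac pn\,c([n])$, and call a solution* exact *if its cost is $T$. A* fractional partition *assigns weights $x_y\ge0$ to the exact solutions so that $\sum_{y\ni i}x_y=1$ for every item $i$. It* respects *a set $U$ if every $y$ with $x_y>0$ either contains $U$ or is disjoint from $U$.*

Every fractional partition has total weight $n/p$. These are the waste-free solutions of the Gilmore–Gomory relaxation [10], for bins of capacity $T$ that hold $p$ items each.

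**Proposition 1** *In a balanced instance, $\Phi(Q)\ge T$ for every $Q$. Equality holds if and only if some fractional partition respects $\bar Q$.*

**Proof :** Let $\mu^0_i=b/p-\delta(c_i-T/p)$, with $\delta>0$ small enough that $0<\mu_i^0<1$ for all $i$. Then $\mu^0([n])=\Gamma$, and

$$\mu^0(y)=b+\delta\,(T-c(y)),\qquad\forall y\in\mathcal Y.$$

By (1), every solution of cost less than $T$ has load greater than $b$ at $\mu^0$. Hence $\Phi(Q)\ge T$.

Suppose that $x$ respects $\bar Q$, and let $\mu\in\Xi$. A solution disjoint from $\bar Q$ has load $\mu(y\cap Q)$. Any other solution has load at most $\mu(y\cap Q)+\Gamma-\mu(Q)$. Solutions of the second kind have total weight at most 1, because those of positive weight share an item. Therefore

$$\sum_y x_y\,\ell(y,Q,\mu)\le\mu(Q)+\Gamma-\mu(Q)=\frac np\,b=b\sum_yx_y.$$

So some exact solution is feasible for $(Q,\mu)$, and $\Phi(Q)=T$.

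Conversely, suppose that no fractional partition respects $\bar Q$. Let $\mathcal T$ be the set of exact solutions that contain $\bar Q$ or are disjoint from it. Then $\frac pn\mathbf 1$ lies outside the convex hull of the incidence vectors of $\mathcal T$. Hence there is $w\in\mathbb R^n$ with $w(y)>\frac pn w([n])$ for all $y\in\mathcal T$. Adding a constant to all entries of $w$ changes both sides equally, so we may assume that $w([n])=0$.

An exact solution $y\notin\mathcal T$ contains some, but not all, of the items of $\bar Q$. Since $0<\mu^0_i<1$, both $|y\setminus Q|$ and $\Gamma-\mu^0(Q)=\mu^0(\bar Q)$ exceed $\mu^0(y\setminus Q)$. By (1), $\ell(y,Q,\mu^0)>\mu^0(y)=b$.

Now take $\mu=\mu^0+\eta w$ for a small $\eta>0$. Then $\mu\in\Xi$, and every $y\in\mathcal T$ has load at least $\mu(y)>b$. Every other solution of cost at most $T$ has load greater than $b$ at $\mu^0$, and hence at $\mu$ by continuity. Thus $\Phi(Q)>T$. □

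## 3 Linear-time solution with extra queries

### 3.1 A window of $2q$ items

Define

$$W_q=\{i\in[n]\mid p-q<i\le p+q\},\qquad W'_q=W_q\setminus\{p\}.$$

We first move an optimal query set into $W_q$. We then show that one item of $W_q$ need not be queried.

**Lemma 2** *Some $Q\subseteq W_q$ with $|Q|=q$ satisfies $\Phi(Q)=\mathrm{OPT}(q)$.*

**Proof :** Take an optimal $Q$ with $|Q\cap W_q|$ as large as possible, and suppose that $i\in Q\setminus W_q$. Every solution contains between $p-q$ and $p$ unqueried items.

- If $i\le p-q$, let $j$ be the $(p-q)$-th item of $\bar Q$. Then $p-q<j\le p$, and every greedy solution contains $j$.
- If $i>p+q$, let $j$ be the $(p+1)$-th item of $\bar Q$. Then $p<j\le p+q$, and no greedy solution contains $j$.

Let $\sigma$ be the transposition of $i$ and $j$. In both cases, $c(\sigma y)\le c(y)$ for every greedy $y$. Moreover, $\Xi$ is invariant under $\sigma$, and $\ell(\sigma y,\sigma Q,\sigma\mu)=\ell(y,Q,\mu)$. Observation 1 gives $\Phi(\sigma Q)\le\Phi(Q)$. Since $j\in W_q\setminus Q$, this contradicts the choice of $Q$. □

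**Lemma 3** $\Phi(W'_q)\le\mathrm{OPT}(q)$.

**Proof :** Assume that $\mathrm{OPT}(q)$ is finite. Take $Q$ from Lemma 2, and let $L=\{i\in[n]\mid i\le p-q\}$. Every solution that is greedy for $Q$ satisfies $L\subseteq y\subseteq L\cup W_q$.

Given $\mu\in\Xi$, let $\beta=\Gamma-\mu(W_q')$. Define $\xi\in\Xi$ as follows. It agrees with $\mu$ on $W'_q$, it spreads a total of $\min\{\beta,|L|\}$ evenly over $L$, it has

$$\xi_p=\min\{\beta,|L|+1\}-\min\{\beta,|L|\},$$

and it is zero elsewhere.

Some greedy $y$ of cost at most $\Phi(Q)$ is feasible for $(Q,\xi)$, so $\xi(y)\le b$. The set $y\setminus W'_q$ is either $L$ or $L\cup\{p\}$. In both cases, (1) gives $\ell(y,W'_q,\mu)=\xi(y)$. Hence $y$ is feasible for $(W'_q,\mu)$. □

**Lemma 4** *If $qb<(\Gamma-b)p$, then $\Phi(Q)=+\infty$ for every set $Q$ of size at most $q$.*

**Proof :** Choose $\theta\in(b/p,1)$ with $q\theta<\Gamma-b$. Let $\mu$ equal $\theta$ on $Q$ and $0$ elsewhere, so that $\mu\in\Xi$. By (1), every solution has load at least $\min\{p\theta,\Gamma-q\theta\}>b$. □

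### 3.2 Proof of Theorem 1

> **Algorithm 1:** Match $\mathrm{OPT}(q)$ with extra queries
>
> 1. If $qb<(\Gamma-b)p$, return $\emptyset$.
> 2. Otherwise, return $W'_q$.

By Lemmas 3 and 4, the returned set has value at most $\mathrm{OPT}(q)$. In Step 2, we have $|W_q'|\le2q-1$, and also

$$|W'_q|<p+q\le\frac{qb}{\Gamma-b}+q=\frac{\Gamma}{\Gamma-b}\,q.$$

The set $W'_q$ is determined by at most three order statistics of the costs. It can therefore be found in $O(n)$ operations without sorting [3]. This proves Theorem 1.

## 4 Lower bounds

### 4.1 Proof of Theorem 2

The partition problem asks whether nonnegative integers $h_1,\dots,h_q$ admit signs $\sigma_i\in\{-1,1\}$ with $\sum_i\sigma_ih_i=0$. It is NP-complete [9]. We show that two saved queries reveal the relative sign of two numbers. These numbers can then be merged, as in the differencing method [13]. Recovering a solution from small parts of solutions is the theme of [8].

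Let $q\ge2$ and $A=1+\sum_ih_i$. For $i\in[q]$ and $\sigma\in\{-1,1\}$, create an item $(i,\sigma)$ of cost $3^iA+\sigma h_i$. With $p=q$, $b=1$ and $\Gamma=2$, the instance is balanced and $T=A\sum_i3^i$.

If $y$ contains $k_i\in\{0,1,2\}$ items of the $i$-th pair, then $c(y)-T$ differs from $A\sum_i(k_i-1)3^i$ by less than $A$. An exact solution thus has $k_i=1$ for all $i$. Hence the exact solutions correspond to the sign vectors with $\sum_i\sigma_ih_i=0$.

An exact solution $y$ and its complement form a fractional partition that respects $[n]\setminus y$. By Proposition 1,

$$\mathrm{OPT}(q)=T\iff h\text{ is a yes-instance}.\tag{2}$$

Suppose that an algorithm as in Theorem 2 exists. Run it, and pick two unqueried items $(i,\sigma)$ and $(j,\sigma')$. If $h$ is a yes-instance, then some fractional partition respects $\bar Q$, so some exact solution contains both items. Hence, if $i=j$, we can answer no.

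If $i\ne j$, replace $h_i$ and $h_j$ by the single number $|\sigma h_i+\sigma'h_j|$. A yes-instance remains a yes-instance, by the previous paragraph. Conversely, valid signs for the new list always yield valid signs for the old one. The sum of the numbers never increases. After at most $q-1$ rounds, either we have answered no or one number remains, and we answer yes if it is zero. This decides partition in polynomial time and proves Theorem 2.

### 4.2 Proof of Theorem 3

For a hypergraph $H$ on $N$ vertices, let $\tau(H)$ be the minimum size of a *vertex cover*, that is, a set of vertices meeting every edge. We use the following result of Dinur, Guruswami, Khot and Regev.

**Proposition 2 ([7])** *For every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish hypergraphs with $\tau(H)\le\gamma N$ from hypergraphs with $\tau(H)\ge(1-\gamma)N$.*

This is Lemmas 4.2 and 4.3 of the arXiv version of [7], with a large constant edge size. As noted there, vertex weights are removed by duplicating vertices.

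By Proposition 1, saving queries means finding a large set that some fractional partition respects. We represent each vertex by a large block of items. Every edge will force one of its blocks out of that set. A parabola makes the items of a block move together, an idea that goes back to Behrend's convexity argument [2] and is also used in subset sum reductions [1].

**Parameters.** Let $H$ have vertex set $[N]$, with $N\ge3$, and nonempty edges $e_1,\dots,e_M$. By repeating edges, assume that $M>N$.

Let $D=D_1=2M-1$, and let $D_2,\dots,D_{m-1}$ be the $m-2$ smallest primes larger than $D$. These numbers are pairwise coprime and at least $N+1$. Set

$$b=\prod_{k=1}^{m-1}D_k,\qquad\lambda_k=1+\frac1{D_k},\qquad\rho=1+\sum_{k=1}^{m-1}\lambda_k,\qquad\Gamma=\rho b.$$

Then $\Gamma$ is an integer larger than $mb$. Let $K$ be the smallest multiple of $b$ that exceeds $M+\sum_j|e_j|$, and set

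$$p=(N+1)K,\qquad s=2K,\qquad s'=\lambda_1s.$$

Note that $K+2\le s\le s'\le3K$, and that $p/D_k\le K$ for every $k$.

**Items.** We first give each item $i$ a vector $a_i\in\mathbb Z^d$, where $d=m+5$. The target vector is $t=(b,s,0,\dots,0)$. Coordinates 3 to 7 form the *label* of an item, and the label of a set is the sum of the labels of its items. The items in the table are zero in all coordinates beyond the seventh.

| Item | Number | Coord. 1 | Coord. 2 | Label |
|---|---|---|---|---|
| guard $g_j^{\pm}$ | two for each $j\in[M]$ | $b/D$ | 0 | $\pm(1,j,0,0,0)$ |
| filler | $\lambda_1(p-s-D)$ | 0 | 0 | $0$ |
| link $(j,v)$ | one for each $j\in[M]$, $v\in e_j$ | 0 | 1 | $(1,j,-K,-Kv,-Kv^2)$ |
| mirror $j$ | one for each $j\in[M]$ | 0 | 1 | $(-1,-j,0,0,0)$ |
| item of block $B_v$ | $K$ for each $v\in[N]$ | 0 | 1 | $(0,0,1,v,v^2)$ |
| pad | see below | 0 | 1 | $0$ |

Let $Z$ consist of the $D+1$ guards and the fillers, so $|Z|=\lambda_1(p-s)$. Let $R$ consist of the links, mirrors, block items and pads. The number of pads is chosen so that $|R|=p-1+s'$. By the choice of $K$, there are at least $s'$ pads.

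For $2\le k\le m-1$, add a group $G_k$. There are no such groups when $m=2$. Let $u_k$ be the unit vector of coordinate $k+6$. The group consists of

- $D_k+1$ *leaders*, each with vector $t/D_k-(p/D_k-1)u_k$;
- $(D_k+1)(p/D_k-1)$ *followers*, each with vector $u_k$.

Thus $|G_k|=\lambda_kp$ and $a(G_k)=\lambda_kt$.

Finally, add one item, the *hub*, whose vector is chosen so that $a([n])=\rho t$. Its first two coordinates are $b$ and $s-p+1$. Its label is minus the label of $R$, and its other coordinates are zero. The total number of items is

$$n=1+|R|+|Z|+\sum_{k\ge2}|G_k|=\rho p.$$

**Costs.** We use the standard positional encoding [9]. Let $\Lambda=1+\|t\|_\infty+\sum_i\|a_i\|_\infty$ and $\omega=(1,\Lambda,\dots,\Lambda^{d-1})$, and set

$$c_i=\Lambda^d+\omega^\top a_i.$$

For fixed $m$, the construction takes polynomial time, by Bertrand's postulate. All items except the hub have $\|a_i\|_\infty\le n^2$, so $\Lambda=O(n^3)$. Hence $0<c_i<2\Lambda^d=O(n^{3m+15})$.

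The instance is balanced, with $T=p\Lambda^d+\omega^\top t$. For a solution $y$, we have $c(y)-T=\omega^\top(a(y)-t)$. All entries of $a(y)-t$ are integers of absolute value less than $\Lambda$. Therefore $y$ is exact if and only if $a(y)=t$.

**Lemma 5** *The exact solutions are precisely the following sets.*

- *Type 0: the hub together with $R\setminus X$, where $X\subseteq R$ has $s'$ items and label $0$.*
- *Type 1: all guards except one guard $g$, together with $p-s-D$ fillers and a set $X\subseteq R$ of $s$ items whose label equals that of $g$.*
- *Type $k$, for $2\le k\le m-1$: $D_k$ leaders and $p-D_k$ followers of $G_k$.*

*Moreover, a solution of type 1 that omits $g_j^+$ contains the whole block $B_v$ of some $v\in e_j$.*

**Proof :** The labels of the guards sum to zero. It follows that each listed set has $p$ items and vector $t$.

Conversely, let $y$ be exact. Let $z_0\in\{0,1\}$ indicate whether $y$ contains the hub. Let $z_1$ count its guards and, for $k\ge2$, let $z_k$ count its leaders in $G_k$. Coordinate 1 reads

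$$z_0b+\sum_{k=1}^{m-1}z_k\frac b{D_k}=b.$$

Reducing modulo $D_k$ shows that $D_k$ divides $z_k$. So exactly one term on the left equals $b$, and the others vanish.

For $k\ge2$, coordinate $k+6$ shows that $y$ has $z_k(p/D_k-1)$ followers of $G_k$. Thus $y$ is either of type $k$ or disjoint from $G_k$. Assume that it is disjoint from all groups.

If $z_0=1$, coordinate 2 gives $|y\cap R|=p-1$, and the label coordinates show that $y$ is of type 0. If $z_1=D$, coordinate 2 gives $|y\cap R|=s$, and the label coordinates show that $y$ is of type 1.

For the last claim, let $X\subseteq R$ have $2K$ items and label $(1,j,0,0,0)$. If $X$ contains $r$ links, the third label entry shows that it contains $rK$ block items. Hence $r(K+1)\le2K$, so $r\le1$. The first entry then forces one link and no mirror. By the second entry, this link is $(j,v)$ for some $v\in e_j$.

Let $v_1,\dots,v_K$ be the vertices of the $K$ block items of $X$. The last two entries give $\sum_iv_i=Kv$ and $\sum_iv_i^2=Kv^2$. Hence $\sum_i(v_i-v)^2=0$, and $B_v\subseteq X$. □

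**Lemma 6** *Some fractional partition respects a set of $K(N-\tau(H))$ items.*

**Proof :** Let $C$ be a minimum vertex cover. For each $j$, choose $v\in C\cap e_j$, and let $P_j$ consist of the link $(j,v)$ and the block $B_v$. The label of $P_j$ is that of $g_j^+$.

For each $j\in[M]$, give weight $1/D$ to each of the following three patterns:

- type 1 omitting $g_j^+$, where $X$ consists of $P_j$ and pads;
- type 1 omitting $g_j^-$, where $X$ consists of mirror $j$ and pads;
- type 0, where $X$ consists of $P_j$, mirror $j$ and pads.

Give weight $1-M/D\ge0$ to the pattern of type 0 in which $X$ consists only of pads. For $k\ge2$, give weight $\lambda_k$ to type $k$. Spread each weight uniformly over all choices of pads, fillers, leaders and followers. These choices exist because $K+2\le s\le s'$ and there are at least $s'$ pads.

Type 0 has total weight 1, and type 1 has total weight $2M/D=\lambda_1$. We check that every item is covered with weight 1.

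- The hub is covered with weight 1, and each guard with weight $\lambda_1-1/D=1$.
- The fillers receive total weight $\lambda_1(p-s-D)$, which is their number. By symmetry, each receives weight 1. The same argument applies to the leaders and to the followers of each group.
- A link, mirror or block item is used by type 1 with the same weight as it is omitted by type 0. It therefore receives weight 1.
- The items of $R$ receive total weight $p-1+\lambda_1s=|R|$. By the previous point and symmetry, each pad receives weight 1.

The set $U=\bigcup_{v\notin C}B_v$ is contained in every solution of type 0 that we used, and it is disjoint from all the other solutions that we used. □

**Lemma 7** *If a fractional partition $x$ respects $U$, then $|U|\le K(N-\tau(H)+4)$.*

**Proof :** Assume that $U\neq\emptyset$, and consider only solutions of positive weight. Those that contain $U$ have total weight exactly 1. Counting guards for $k=1$, and leaders for $k\ge2$, shows that type $k$ has total weight $(D_k+1)/D_k=\lambda_k>1$.

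Suppose first that a solution $y$ of some type $k\ge1$ contains $U$. Since $\lambda_k>1$, another solution $y'$ of that type is disjoint from $U$. Thus $U\subseteq y\setminus y'$. For $k\ge2$, this gives $|U|\le|G_k|-p=p/D_k\le K$. For $k=1$, it gives

$$|U|\le|y\cap R|+|Z\setminus y'|=s+\frac{p-s}D\le3K.$$

Both bounds are below the claimed one.

Otherwise, $U$ lies in a solution of type 0 and is disjoint from all solutions of type 1. For every $j$, the solutions of type 1 that omit $g_j^+$ have total weight $\lambda_1-1>0$. By Lemma 5, $U$ is therefore disjoint from $B_v$ for some $v\in e_j$. The vertices whose blocks avoid $U$ thus form a vertex cover, and

$$|U|\le1+|R|-K\tau(H)=p+s'-K\tau(H)\le K(N+4-\tau(H)).\qquad\square$$

We can now conclude. Proposition 1 and Lemma 6 give $\Phi([n])=T$. Let $q^*$ be the minimum size of a set $Q$ with $\Phi(Q)=T$. By Proposition 1, $n-q^*$ is the maximum size of a set respected by a fractional partition. Since $m(N+1)K\le n\le m(N+2)K$, Lemmas 6 and 7 yield

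$$\left|\frac{q^*}K-(m-1)N-\tau(H)\right|\le2m.\tag{3}$$

Choose a rational $\gamma\in(0,1/4)$ such that

$$\frac{m-2\gamma}{m-1+2\gamma}>\frac m{m-1}-\varepsilon.$$

Take $H$ from Proposition 2. Disjoint copies preserve $\tau(H)/N$, so we may assume that $N\ge2m/\gamma$. Set $q=\lfloor(m-1+2\gamma)KN\rfloor\le n$.

If $\tau(H)\le\gamma N$, then (3) gives $q^*\le q$, which is case (i). If $\tau(H)\ge(1-\gamma)N$, then (3) gives

$$q^*\ge(m-2\gamma)KN>\Big(\frac m{m-1}-\varepsilon\Big)q,$$

which is case (ii). This proves Theorem 3.

### 4.3 Consequences

**Corollary 1** *For costs encoded in unary, MinQuery-Selection can be approximated in polynomial time within a factor 2. For every integer $m\ge2$, it can be approximated within $m/(m-1)$ on instances with $\Gamma\ge mb$. Unless P = NP, none of these factors can be replaced by a smaller constant.*

**Proof :** Using Lemma 1, return $W'_q$ for the smallest $q\in[n]$ with $\Phi(W'_q)\le T$, and report infeasibility if there is none. Suppose that the optimum $q^*$ exists. It is positive, since $\Phi(\emptyset)=+\infty$. Lemma 3 gives $q\le q^*$, and Lemma 4 gives $q^*b\ge(\Gamma-b)p$. As in Section 3.2,

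$$|W'_q|\le|W'_{q^*}|\le\min\Big\{2,\frac{\Gamma}{\Gamma-b}\Big\}\,q^*.$$

A smaller constant would distinguish the two cases of Theorem 3, with the target $T$ constructed in its proof. □

**Corollary 2** *DDID-Selection can be solved in time $2^{O(q)}$ times a polynomial in the input size. Under ETH, for costs encoded in binary, it cannot be solved in time $2^{o(q)}$ times such a polynomial.*

**Proof :** By Lemma 2, it suffices to evaluate at most $4^q$ sets. Each is evaluated by Lemma 1 and binary search on $T$. Under ETH, partition with $q$ numbers cannot be decided in time $2^{o(q)}$ times a polynomial in its input size [12]. The lower bound follows from (2). □

**Remark 1** *Large costs are necessary in Theorem 2.* For unary costs, a fixed integer $r$ and $q\ge r$, one can match $\mathrm{OPT}(q)$ with at most $2q-r$ queries in polynomial time. By Lemmas 1 and 2, it suffices to evaluate all subsets of $W_q$ of size $\min\{|W_q|,2q-r\}$.

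**Remark 2** In Theorem 3, $T$ is a polynomially bounded integer. Hence, unless P = NP, there is no fully polynomial-time approximation scheme for the cost, even one that uses $(2-\varepsilon)q$ queries. The theorem makes no claim about a fixed relative error in the cost.

### 4.4 Example

We close with a small instance on which no set of $2q-2$ consecutive items matches $\mathrm{OPT}(q)$.

**Example 1** *Let $c=(1,2,3,6,7,9)$, $p=q=3$, $b=1$ and $\Gamma=2$. The instance is balanced with $T=14$, and its only exact solutions are the item sets $\{1,4,5\}$ and $\{2,3,6\}$. By Proposition 1, $\Phi(Q)=14$ exactly when all unqueried items lie in one of these two sets. Thus $\mathrm{OPT}(3)=14$, and any five queries also achieve 14. Each set of four consecutive items leaves one item of each exact solution unqueried, so its value exceeds 14.*
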